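\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\Luk}{\textup{\textsf{\L}}}
\newcommand{\HL}{\mathcal{H}\Luk\mathsf{uk}_k}
\newcommand{\Lg}{\Luk_{k_\vee}}
\newcommand{\Ln}{\Luk_{k_{n\vee}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{convention}{Convention}[section]

\begin{document}
\title{A simple simulation of disjunction elimination by Frege systems for finite-valued \L{}ukasiewicz logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kozhemiachenko, extending work of Bonet and Buss, bounded the cost of removing the disjunction elimination rule from proofs in a fixed finite-valued \L{}ukasiewicz logic. A proof in $n$ steps becomes a Frege proof in $O(n\alpha(n))$ steps for the nested version of the rule, and in $O(n^2\log n)$ steps for the general version. The first bound rests on the serial transitive closure theorem for trees. We give a short elementary argument that avoids this theorem and yields $O(n)$ and $O(n^2)$ steps, respectively. It also shows that classical Frege systems simulate nested deduction Frege systems linearly. All our bounds concern the number of steps in dag-like Frege proofs.
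\end{abstract}

\section{Introduction}
Frege systems and natural deduction for classical logic are polynomially equivalent~\cite{CR}. Bonet and Buss~\cite{BB93} studied more closely how many steps can be saved by reasoning from assumptions. If assumptions may be discharged in any order, they convert a proof in $n$ steps into a Frege proof in $O(n^2)$ steps. If subproofs must be nested, they need only $O(n\alpha(n))$ steps, where $\alpha$ is the inverse Ackermann function.

In the $k$-valued \L{}ukasiewicz logic $\Luk_k$ with $k\geqslant3$, the deduction rule is unsound, but one may still argue by cases. Kozhemiachenko~\cite{Koz} therefore extended a Frege system $\HL$ for this logic by a general or a nested disjunction elimination rule, obtaining calculi $\Lg$ and $\Ln$. His main results (Theorems~3.9 and~3.10 for $k=3$, Theorems~5.1 and~5.2 for every fixed $k$) are the following.
\begin{enumerate}
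\item An $\Lg$ proof in $n$ steps can be converted into an $\HL$ proof in $O(n^2\log n)$ steps.
\item An $\Ln$ proof in $n$ steps can be converted into an $\HL$ proof in $O(n\alpha(n))$ steps. If it opens $m$ assumptions, there is also a bound $O(n\cdot m\log^{(*i)}m)$ for each fixed $i$, whose classical counterpart in~\cite{BB93} is $O(n+m\log^{(*i)}m)$.
\end{enumerate}

The difficult statement is the second. Both~\cite{BB93} and~\cite{Koz} reduce it to the following task: given implications along the edges of a tree, derive a prescribed list of implications from nodes to their ancestors. Both then invoke the serial transitive closure theorem, which is the subject of a separate paper~\cite{BB95}. That theorem performs the task using only the transitivity of implication, and for such derivations the factor $\alpha(n)$ is unavoidable~\cite{BB95}.

A Frege proof, however, may also mention \emph{conjunctions of the implications to be derived}. With these, one traversal of the tree reduces the task to the same task for a path, and the same traversal solves it for a path. This is Lemma~\ref{tree}. It replaces the serial transitive closure theorem altogether, and it involves no Ackermann function and no recurrence to solve. We obtain $O(n)$ steps in the second statement, which implies all the bounds listed there. To our knowledge, the linear bound is new even for classical logic. In the first statement we obtain $O(n^2)$ steps; there the discharge condition printed in~\cite{Koz} needs a correction, explained after Definition~\ref{general}.

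The only outside result we use is the completeness of $\HL$, but several ideas are borrowed. The translation of sequents into implications comes from~\cite{BB93,Koz}, and our quadratic simulation is essentially the classical one of~\cite{BB93}. Conjunctions of the initial segments of a list of formulas are familiar from Kraj\'{\i}\v{c}ek's conversion of Frege proofs to tree-like form~\cite{Kra}. Representing subtrees by intervals of a preorder is standard. As in the theorems quoted above, we count steps; the corollaries on the number of symbols in~\cite{Koz} are not reproved here.

Section~\ref{systems} fixes the semantics and the calculi. Section~\ref{main} contains the simulations, and Section~\ref{conclusion} lists some remaining questions.

\section{Finite-valued \L{}ukasiewicz logics: semantics and proof systems}\label{systems}
We fix $k\geqslant2$. Constants hidden in $O(\cdot)$ depend only on $k$ and on the chosen Frege system.

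\begin{definition}[$\Luk_k$]
Formulas are built from variables by $\wedge,\vee,\supset,\neg$. A valuation $v$ takes values in $\{0,\frac1{k-1},\ldots,1\}$, interprets $\wedge$ and $\vee$ as minimum and maximum, and satisfies
\[v(\neg A)=1-v(A),\qquad v(A\supset B)=\min(1,1-v(A)+v(B)).\]
We call $A$ \emph{true} under $v$ if $v(A)=1$, and \emph{valid} if it is always true. We write $A_1,\ldots,A_r\vDash B$ if $B$ is true whenever all the $A_i$ are.
\end{definition}

Let $\top$ be $p\supset p$ for a fixed variable $p$. We use the standard abbreviation
\[A\to B\ :=\ \underbrace{A\supset(\ldots\supset(A}_{k-1\text{ times}}\supset B)\ldots),\]
with $\wedge$ and $\vee$ binding more tightly than $\to$. The value of $A\to B$ is $\min(1,(k-1)(1-v(A))+v(B))$. This equals $v(B)$ if $A$ is true, and $1$ otherwise. Hence \emph{$\wedge$, $\vee$ and $\to$ obey the classical truth tables with respect to `true' and `not true'}.

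\begin{definition}[$\HL$]
$\HL$ is any calculus with finitely many axiom schemas and modus ponens for $\supset$ that proves exactly the valid formulas of $\Luk_k$; see~\cite{Avr} for $k=3$ and~\cite{Tuz} for arbitrary $k$. A derivation is a sequence of formulas, called steps, each of which is an axiom, a hypothesis, or the result of modus ponens on two earlier steps. A step may be used any number of times. A proof is a derivation without hypotheses.
\end{definition}

The steps of the next two calculi are sequents $\Gamma\Rightarrow A$, and $\Gamma$ is called the \emph{antecedent}. A proof of $D$ is a sequence of steps ending in $\Rightarrow D$. Both calculi have rules of the shapes
\begin{equation}\label{rules}
\frac{\Delta_1\Rightarrow A\qquad\Delta_2\Rightarrow A\supset B}{\Gamma\Rightarrow B}\ (\mathrm{mp}),
\qquad
\frac{\Delta_1\Rightarrow A\vee B\qquad\Delta_2\Rightarrow C\qquad\Delta_3\Rightarrow C}{\Gamma\Rightarrow C}\ (\vee_e),
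\end{equation}
whose premises are earlier steps.

\begin{definition}[$\Lg$]\label{general}
Antecedents are finite sets. A step is one of the following:
\begin{enumerate}
\item $\Rightarrow A$ for an axiom $A$ of $\HL$;
\item an assumption $\{A\}\Rightarrow A$;
\item a conclusion of (mp) with $\Gamma=\Delta_1\cup\Delta_2$;
\item a conclusion of $(\vee_e)$ with $\Gamma=\Delta_1\cup(\Delta_2\setminus\{A\})\cup(\Delta_3\setminus\{B\})$.
\end{enumerate}
\end{definition}

The rule printed in~\cite{Koz} removes $A$ and $B$ from all three antecedents. Taken literally, it would infer $\Rightarrow p$ from $\{p\}\Rightarrow p\vee p$ and two copies of $\{p\}\Rightarrow p$, so no simulation could exist. Clause~4 is the usual sound rule.

\begin{definition}[$\Ln$]\label{nested}
Antecedents are finite sequences, and $*$ denotes concatenation. Let $\Gamma_i$ be the antecedent of step $i$, and let $\Gamma_0$ be empty. Step $i$ is one of the following:
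\begin{enumerate}
\item $\Gamma_{i-1}\Rightarrow A$ for an axiom $A$ of $\HL$;
\item an assumption $\Gamma_j*\langle A\rangle\Rightarrow A$ with $j<i$;
\item a conclusion of (mp), where $\Gamma=\Gamma_{i-1}$ and $\Delta_1,\Delta_2$ are initial segments of $\Gamma$;
\item a conclusion of $(\vee_e)$, where $\Delta_1$ is an initial segment of $\Gamma$, $\Delta_2=\Gamma*\langle A\rangle$ and $\Delta_3=\Gamma*\langle B\rangle$.
\end{enumerate}
\end{definition}

In~\cite{Koz}, the steps of a closed subproof are moreover unavailable for later use. We shall not need this restriction, so our result covers in particular all nested proofs in the sense of~\cite{Koz}.

\section{Main results}\label{main}
\subsection{Translation of sequents}
We start with the usual substitution argument (cf.~\cite{CR}).

\begin{lemma}\label{move}
Fix formulas such that $F_1,\ldots,F_r\vDash F$, where $r\geqslant0$. Every substitution instance of $F$ has an $\HL$ derivation from the corresponding instances of $F_1,\ldots,F_r$ whose number of steps does not depend on the substitution.
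\end{lemma}
\begin{proof}
The formula $F_1\to(\ldots\to(F_r\to F)\ldots)$ is valid. Fix a proof of it, apply the substitution to that proof, and use modus ponens $r(k-1)$ times.
\end{proof}

\begin{convention}
An application of Lemma~\ref{move} is called a \emph{move}. All the moves below are instances of a fixed finite list of entailments, so each costs $O(1)$ steps.
\end{convention}

Consider a proof in $\Lg$ or $\Ln$. Suppose that a formula $G_\Gamma$ has been chosen for each antecedent $\Gamma$, with $G_\Gamma=\top$ for empty $\Gamma$. The \emph{links} of the proof are the following formulas, in the notation of~\eqref{rules}:
\begin{itemize}
\item $G_\Gamma\to A$, for each assumption $\Gamma\Rightarrow A$;
\item $G_\Gamma\to G_{\Delta_1}$ and $G_\Gamma\to G_{\Delta_2}$, for each use of (mp);
\item $G_\Gamma\to G_{\Delta_1}$, $G_\Gamma\wedge A\to G_{\Delta_2}$ and $G_\Gamma\wedge B\to G_{\Delta_3}$, for each use of $(\vee_e)$.
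\end{itemize}

\begin{lemma}\label{links}
Given an $\Lg$ or $\Ln$ proof of $D$ in $n$ steps, $D$ can be derived in $\HL$ from the links of that proof in $O(n)$ steps.
\end{lemma}
\begin{proof}
Translate each step $\Gamma\Rightarrow E$ as $G_\Gamma\to E$, and derive the translations in order. For an axiom $E$, write down $E$ and make one move. The translation of an assumption is a link. For (mp) and $(\vee_e)$, the links and the translated premises entail the translated conclusion, so one move suffices. Indeed, suppose $G_\Gamma$ is true. In (mp), both $A$ and $A\supset B$ are then true, hence so is $B$. In $(\vee_e)$, one of $A,B$ is true, hence one of $G_{\Delta_2},G_{\Delta_3}$ is true, hence so is $C$. A final move takes $\top\to D$ to $D$.
\end{proof}

\subsection{Simulation of the general disjunction elimination rule}
\begin{theorem}\label{generalthm}
If $D$ has an $\Lg$ proof in $n$ steps with $m$ distinct assumptions, then $D$ has an $\HL$ proof in $O(n(m+1))$ steps, and hence in $O(n^2)$ steps.
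\end{theorem}
\begin{proof}
Let $H_1,\ldots,H_m$ be the assumed formulas. Every antecedent consists of some of them. Put $G^0_\Gamma=\top$, and let $G^t_\Gamma$ be $G^{t-1}_\Gamma\wedge H_t$ if $H_t\in\Gamma$ and $G^{t-1}_\Gamma$ otherwise. Take $G_\Gamma=G^m_\Gamma$.

The link of an assumption is $\top\wedge A\to A$, which takes one move. If $\Delta\subseteq\Gamma\cup\{A\}$, we prove
\[G^t_\Gamma\wedge A\to G^t_\Delta\qquad(t=0,\ldots,m)\]
successively, with one move each: whenever $H_t$ is added on the right, it is either added on the left as well or equal to $A$. If $\Delta\subseteq\Gamma$, the same argument with $A$ omitted proves $G_\Gamma\to G_\Delta$. Thus each of the at most $3n$ links takes at most $m+1$ moves, and Lemma~\ref{links} applies.
\end{proof}

\subsection{Simulation of the nested disjunction elimination rule}
In a rooted tree, the \emph{subtree of $y$} consists of $y$ and all its descendants. A \emph{path} is a rooted tree in which every node has at most one child.

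\begin{lemma}\label{tree}
Let $T$ be a rooted tree with $N$ nodes, each node $x$ carrying a formula $G_x$. For $i=1,\ldots,q$, let $Q_i$ be $G_{x_i}\to G_{y_i}$, where $x_i$ lies in the subtree of $y_i$. Then there is an $\HL$ derivation in $O(N+q)$ steps that contains all the $Q_i$ and whose hypotheses are the formulas $G_z\to G_y$ with $z$ a child of $y$.
\end{lemma}
\begin{proof}
List the nodes in preorder: first a node, then the subtrees of its children one after another. Renumber the $Q_i$ so that the nodes $x_i$ appear in this order. Let $l(y)$ be the number of indices $i$ for which $x_i$ strictly precedes $y$, and let $r(y)-l(y)$ be the number for which $x_i$ is in the subtree of $y$. The latter indices are exactly $l(y)+1,\ldots,r(y)$. In particular,
\[l(y_i)<i\leqslant r(y_i).\]
Put $P_0=\top$ and $P_i=P_{i-1}\wedge Q_i$.

\medskip\noindent\emph{Stage 1.} For every node $y$, treating children before parents, we derive
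\begin{equation}\label{skip}
P_{l(y)}\to G_y\vee P_{r(y)}.
\end{equation}
The idea is that if $G_y$ is not true, every $Q_i$ with $x_i$ in the subtree of $y$ is vacuously true. Write $P$ for $P_{l(y)}$. We start from the valid formula $P\to G_y\vee P_{l(y)}$ and advance the last index. First, for each $i$ with $x_i=y$ in turn, we make the move
\[P\to G_y\vee P_{i-1}\ \vDash\ P\to G_y\vee\bigl(P_{i-1}\wedge(G_y\to G_{y_i})\bigr),\]
whose conclusion is $P\to G_y\vee P_i$. Then, for each child $z$ of $y$ in turn, we make the move
\[P\to G_y\vee P_{l(z)},\quad P_{l(z)}\to G_z\vee P_{r(z)},\quad G_z\to G_y\ \vDash\ P\to G_y\vee P_{r(z)}.\]
By the choice of the order, each move starts at the index where the previous one ended, and we finish at $r(y)$. Altogether there is one move for each node, each $Q_i$ and each edge.

\medskip\noindent\emph{Stage 2.} Suppose for the moment that we have also derived
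\begin{equation}\label{back}
P_{r(y_i)}\to P_i\qquad(i=1,\ldots,q).
\end{equation}
We then derive $P_0,Q_1,P_1,\ldots,Q_q,P_q$ in this order. The formula $P_0$ is valid. When we reach $Q_i$, the formula $P_{l(y_i)}$ has already been derived, because $l(y_i)<i$. So~\eqref{skip} gives $G_{y_i}\vee P_{r(y_i)}$. The first disjunct is the consequent of $Q_i$. By~\eqref{back}, the second yields $P_i=P_{i-1}\wedge Q_i$. Hence one move gives $Q_i$, and another gives $P_i$ from $P_{i-1}$ and $Q_i$. This stage takes $3q+1$ moves.

\medskip\noindent\emph{Stage 3.} It remains to supply~\eqref{back} in $O(q+1)$ steps.

If $T$ is a path, then $r(y)=q$ for every $y$. The formulas~\eqref{back} are then $P_q\to P_q$, $P_q\to P_{q-1}$, \ldots, $P_q\to P_1$. The first is valid, and each of the others follows from its predecessor by one move. \emph{This proves the lemma for all paths.}

For an arbitrary $T$, consider the path with nodes $0,1,\ldots,q$ and root $0$, in which node $i$ carries $P_i$. Its hypotheses $P_i\to P_{i-1}$ are proved by one move each. Since $i\leqslant r(y_i)$, node $r(y_i)$ lies in the subtree of node $i$. The lemma for paths therefore gives all the formulas~\eqref{back} in $O(q+1)$ steps.
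\end{proof}

\begin{theorem}\label{nestedthm}
If $D$ has an $\Ln$ proof in $n$ steps, then $D$ has an $\HL$ proof in $O(n)$ steps, regardless of how many assumptions are opened.
\end{theorem}
\begin{proof}
By Definition~\ref{nested}, each $\Gamma_i$ with $i\geqslant1$ is either an initial segment of an earlier $\Gamma_j$ or an extension of an earlier $\Gamma_j$ by one formula. Thus $\{\Gamma_0,\ldots,\Gamma_n\}$ is closed under initial segments. It forms a tree with at most $n+1$ nodes, in which $\Gamma*\langle A\rangle$ is a child of $\Gamma$.

Put $G_{\Gamma_0}=\top$ and $G_{\Gamma*\langle A\rangle}=G_\Gamma\wedge A$. The links of assumptions have the form $G\wedge A\to A$, and the last two links of each $(\vee_e)$ have the form $G\to G$. These take one move each. There are at most $2n$ other links, all of the form $G_\Gamma\to G_\Delta$ with $\Gamma$ in the subtree of $\Delta$. Lemma~\ref{tree} derives them in $O(n)$ steps from at most $n$ hypotheses $G_\Gamma\wedge A\to G_\Gamma$, which again take one move each. Now apply Lemma~\ref{links}.
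\end{proof}

The \emph{nested deduction Frege proofs} of~\cite{BB93} are classical proofs that use, in place of $(\vee_e)$, the rule leading from $\Gamma*\langle A\rangle\Rightarrow B$ to $\Gamma\Rightarrow A\supset B$.

\begin{corollary}\label{classical}
Let $k=2$, so that $\HL$ is a classical Frege system. If $D$ has a nested deduction Frege proof over this system in $n$ steps, then $D$ has a Frege proof in $O(n)$ steps.
\end{corollary}
\begin{proof}
The antecedents form a tree as before. For $k=2$ the connectives $\to$ and $\supset$ coincide, so the deduction rule translates into the move $G_\Gamma\wedge A\to B\vDash G_\Gamma\to(A\to B)$ and needs no links. The proofs of Lemma~\ref{links} and Theorem~\ref{nestedthm} are otherwise unchanged.
\end{proof}

\section{Conclusion and future work}\label{conclusion}
For each fixed finite-valued \L{}ukasiewicz logic, we have given explicit procedures that remove general disjunction elimination with a quadratic increase in the number of steps (Theorem~\ref{generalthm}) and nested disjunction elimination with a linear increase (Theorem~\ref{nestedthm}). The factor $\alpha(n)$ in~\cite{BB93,Koz} is thus a cost of relying on transitivity alone. The lower bound of~\cite{BB95} does not apply to Lemma~\ref{tree}, which uses the auxiliary formulas $P_i$ and argues by cases.

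We leave two questions open.
\begin{enumerate}
\item Can the quadratic bound for the general rule be reduced to a nearly linear one?
\item The formulas $P_i$ are long. Is there a simulation of the nested rule that is linear in the number of steps and in the number of symbols at the same time?
\end{enumerate}

\begin{thebibliography}{9}
\bibitem{Avr} A.~Avron. Natural 3-valued logics---characterization and proof theory. \emph{Journal of Symbolic Logic}, 56:276--294, 1991.
\bibitem{BB93} M.~L.~Bonet and S.~R.~Buss. The deduction rule and linear and near-linear proof simulations. \emph{Journal of Symbolic Logic}, 58:688--709, 1993.
\bibitem{BB95} M.~L.~Bonet and S.~R.~Buss. The serial transitive closure problem for trees. \emph{SIAM Journal on Computing}, 24:109--122, 1995.
\bibitem{CR} S.~A.~Cook and R.~A.~Reckhow. The relative efficiency of propositional proof systems. \emph{Journal of Symbolic Logic}, 44:36--50, 1979.
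\bibitem{Koz} D.~Kozhemiachenko. Generalisation of proof simulation procedures for Frege systems by M.L.~Bonet and S.R.~Buss. \emph{Journal of Applied Non-Classical Logics}, 2018. doi:10.1080/11663081.2018.1525208. Postprint: arXiv:2403.09119, whose numbering we follow.
\bibitem{Kra} J.~Kraj\'{\i}\v{c}ek. Lower bounds to the size of constant-depth propositional proofs. \emph{Journal of Symbolic Logic}, 59:73--86, 1994.
\bibitem{Tuz} R.~Tuziak. An axiomatization of the finite-valued \L{}ukasiewicz calculus. \emph{Studia Logica}, 47:49--55, 1988.
\end{thebibliography}
\end{document}
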